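\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

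\title[Intractable Claims Settled at a Random Time]{Robust Utility Maximization with Intractable Claims Settled at a Random Time: A Stop-Loss Principle in the Black--Scholes Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an investor whose trading ends when an intractable claim is settled, for instance at death or at a redemption. She knows the law of the claim, exactly or up to $\varphi$-divergence ambiguity. About its dependence on the market she knows only that it does not anticipate future prices. The market is Black--Scholes, the horizon is bounded, and the bivariate utility has relative risk aversion bounded above and away from zero.
For a fixed settlement date the known solutions rest on comonotonicity. We find its dynamic replacement. A stop-loss rule settles the claim, at each date, in the poorest of the remaining scenarios. We prove that such rules are worst cases for the optimal strategies, for every law of the claim, if and only if the utility satisfies an explicit single-crossing condition. For a given law the max--min problem then becomes a pure maximization, and for an atomless law a maximization over deterministic wealth floors. Until the worst-case settlement, an optimal wealth process is the price of a capped American option evaluated along a reflected pricing kernel.
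When the claim is the settlement date itself and single crossing holds, we also determine exactly when the Brownian inverse first-passage time is part of a saddle point. A separate argument gives a closed form for power utility with risk aversion above one and an inverse Gaussian horizon.
\vskip 5pt\noindent
MSC codes: 91G10, 90C47, 60G40, 93E20
\end{abstract}

\maketitle

\section{\bf Introduction}

In the basic expected utility model the investor knows the date at which her wealth will be evaluated. In practice this date is often set by an outside event, such as a death, a redemption or an insured loss. The literature on random horizons specifies the joint law of the event and the market. The horizon is either independent of prices, as in \citet{merton}, or has a given conditional distribution, as in \citet{bouchard} and \citet{blanchet}. A mortality table or a record of redemptions, however, yields only a marginal law.

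An exposure with a known marginal law and unknown dependence on the market is called an \textbf{intractable claim}. Worst-case portfolio choice with such a claim was introduced by \citet{hou} and solved for expected utility by \citet{li}; see also \citet{chen}. \citet{guan} add $\varphi$-divergence ambiguity about the marginal and a non-additive bivariate utility, and obtain existence, uniqueness and duality results. They propose structural constraints between the decision and the claim as a topic for further work.

In all of these papers the claim is settled at a fixed date. The explicit solutions use the fact that, whatever the payoff, the worst claim is comonotone with it. This removes the inner infimum and leaves an optimization over quantile functions. If the timing of the claim is intractable, the argument fails. The claim cannot depend on prices observed after its settlement, and the harm done by settling a scenario now depends on how the investor would have traded later. We ask what takes the place of comonotonicity and of the quantile formulation.

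\subsection{Problem setup}

We work in a Black--Scholes market on a bounded time interval, with pricing kernel $\rho$. A real claim $Y$ is settled at the date $\tau(Y)$, where $\tau$ is a continuous nondecreasing function. For a wealth process $X$ write $X(y)=X_{\tau(y)}$. The problem is
\[
\sup_{X\in\mc A}\ \inf_{\nu}\Big\{\inf_{Y\in\mc T(\nu)}\E\big[U(X(Y),Y)\big]+\alpha(\nu)\Big\}.
\]
Here $\mc T(\nu)$ consists of the non-anticipating claims with law $\nu$, and $\alpha$ is a convex penalty, such as a $\varphi$-divergence or the indicator of a divergence ball. A constant $\tau$ gives the criterion of \citet{guan}. The choice $\tau(y)=y$ gives an \emph{intractable horizon}.

We assume that the relative risk aversion of $U(\cdot,y)$ lies between two positive constants. This admits power and logarithmic utility, and it differs from the boundedness assumption of \citet{guan}.

\subsection{Challenges and contributions}

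For a fixed strategy, the inner problem is an optimal stopping problem with a constraint on the law of the stopping time. Its reward is an arbitrary path-dependent wealth process, so no simple rule solves it for all strategies. A natural guess is the \emph{stop-loss rule}: at each date, settle the claim in the poorest scenarios that remain, at the rate prescribed by $\nu$. The guess is wrong in general. If a strategy wastes money after an early loss, then it hurts more to let the poor scenarios continue. We show that the guess is nevertheless right at the optimum, and we identify the utilities for which this is so.

Under the assumptions above, the results are as follows.

\begin{enumerate}
\item \textbf{The stop-loss principle} (Theorem~\ref{thm:main}). Let $I(\cdot,y)$ be the inverse of $U_x(\cdot,y)$, and let $J(\nu)$ be the robust value for a known law $\nu$. The identity
\[
J(\nu)=\max\big\{\E[U(X(Y),Y)]:\ X\in\mc A,\ Y\in\mc T(\nu)\text{ is a stop-loss rule for }X\big\}
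\]
holds for all $\nu$ if and only if $y\mapsto\rho_{\tau(y)}I(z\rho_{\tau(y)},y)$ is a supermartingale for all $z>0$. For an atomless law the right-hand side is a maximum of $\int U(\ell(y),y)\,\nu(\dd y)$ over deterministic floors $\ell$, and the set of floors does not depend on $U$. The submartingale condition characterizes the mirror statement, in which the richest scenarios are settled first.

\item \textbf{The optimal strategy} (Theorems~\ref{thm:finite}, \ref{thm:exist} and~\ref{thm:form}). There is always an optimal strategy that never sells the stock short and never exceeds the Merton proportion for the lower bound on risk aversion. For finitely many claim values it is computed by a finite-dimensional concave program. Under the supermartingale condition, for an arbitrary law, its wealth before the worst-case settlement is the price of a capped American option, evaluated along the pricing kernel reflected at a deterministic curve. We do not have a closed form for the cap or the curve in general.

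\item \textbf{Explicit solutions} (Theorem~\ref{thm:ifp} and Proposition~\ref{prop:ig}). Consider an intractable horizon with no atom at zero, under the supermartingale condition. The inverse first-passage time of $\nu$, which does not depend on the utility, is part of a saddle point exactly when the classical optimal strategy for that time is never short. We treat inverse Gaussian horizons separately, since they are unbounded. For them and for constant relative risk aversion above one, a constant proportion is optimal. It lies strictly between one half of the Merton proportion and the full proportion.
\end{enumerate}

Compared with \citet{li}, we recover the comonotone reduction as the case of constant $\tau$. The proof is different, because it cannot work one strategy at a time. Starting from a strategy that performs well against its own stop-loss rule, we construct another strategy that performs almost as well against every claim with the same law.

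Compared with the work on distribution-constrained stopping by \citet{miller} and \citet{bees}, the reward here is controlled by an opponent. Our two-copy definition of a stop-loss rule is in the spirit of the stop-go pairs of the latter paper. Controller-and-stopper games without a constraint on the law are studied by \citet{sudderth} and \citet{bayraktar}. \citet{huang} apply worst-case CVaR to an exit time about which only partial information is available.

Three further ideas have earlier sources. \citet{kruse15,kruse19} show that, under single crossing, a time-dependent transfer makes a given cut-off rule optimal for an uncontrolled process. Lemma~\ref{lem:cross} is a controlled version of their construction. American options and reflected kernels appear in portfolio insurance with an exogenous guarantee; see \citet{elkaroui}. Here no guarantee is imposed, and the floor comes from the ambiguity. The comparison of prudence with twice the risk aversion in Example~\ref{ex:horizon} is familiar from the effect of investment opportunities on the marginal value of wealth; see \citet{gollier}.

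\subsection{Organization}

Section~\ref{sec:form} describes the model. Section~\ref{sec:dual} solves it by duality for finitely many claim values, and Section~\ref{sec:exist} derives existence in general. Section~\ref{sec:main} proves the stop-loss principle and describes the optimal wealth. Section~\ref{sec:explicit} gives the explicit solutions, and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\section{\bf Problem formulation}\label{sec:form}

\subsection{Robust utility maximization with a claim settled at a random time}

Let $(\Omega,\mc F,\mP)$ carry a Brownian motion $W$ on $[0,T]$ and an independent uniform variable $\Xi$. Let $(\mc F_t)$ be the augmented filtration of $W$, and put $\mc G_t=\mc F_t\vee\sigma(\Xi)$. The stock has Sharpe ratio $\kappa>0$. The pricing kernel is $\rho_t=\exp(-\kappa W_t-\kappa^2t/2)$, and $\dd\mQ=\rho_T\,\dd\mP$.

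Fix an initial wealth $x_0>0$. The set $\mc A$ consists of the nonnegative discounted wealth processes
\[
\dd X_t=\pi_t(\kappa\,\dd t+\dd W_t),\qquad X_0=x_0,
\]
with $\pi$ progressively measurable for $(\mc F_t)$ and $\int_0^T\pi_t^2\,\dd t<\infty$. For $X\in\mc A$, the process $\rho X$ is a $(\mc G_t)$-supermartingale. Merton's rule for relative risk aversion $\gamma$ is $\pi=\kappa X/\gamma$.

After rescaling, the claim takes values in $\mc Y=[0,T]$. The date function $\tau:\mc Y\to[0,T]$ is continuous and nondecreasing, with $\tau(y)>0$ for $y>0$. We write $X(y)=X_{\tau(y)}$ and $\rho(y)=\rho_{\tau(y)}$.

\begin{definition}
A $\mc Y$-valued random variable $Y$ is an \emph{admissible claim} if $\{Y\le y\}\in\mc G_{\tau(y)}$ for all $y$. The set of admissible claims with law $\nu$ is $\mc T(\nu)$.
\end{definition}

Thus a claim may use past prices and outside randomness. A strategy matters only up to settlement, so there is no need to let it depend on $Y$.

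\begin{assumption}[Utility function]\label{asp:U}
The function $U:(0,\infty)\times\mc Y\to\mR$ is $C^2$ in $x$, both $U$ and $U_x$ are jointly continuous, $U_x>0$, and
\[
0<\gamma_0\le -xU_{xx}(x,y)/U_x(x,y)\le\gamma_1<\infty .
\]
\end{assumption}

This assumption is in force throughout. We put $U(0,y)=U(0+,y)$ and denote the inverse of $U_x(\cdot,y)$ by $I(\cdot,y)$.

Let $\alpha:\mc P(\mc Y)\to[0,\infty]$ be convex, weakly lower semicontinuous and not identically infinite. Define
\begin{equation}\label{eq:problem}
\begin{gathered}
V(X,\nu)=\inf_{Y\in\mc T(\nu)}\E[U(X(Y),Y)],\qquad J(\nu)=\sup_{X\in\mc A}V(X,\nu),\\
J^\alpha=\sup_{X\in\mc A}\ \inf_{\nu\in\mc P(\mc Y)}\{V(X,\nu)+\alpha(\nu)\}.
\end{gathered}
\end{equation}
A $\varphi$-divergence $D_\varphi(\cdot,\nu_0)$ is convex and lower semicontinuous \citep[Corollary 2.9]{liero}. Hence, if $\varphi(1)=0$, the problem $J^\alpha$ covers both the constraint $D_\varphi\le\eta$ and the penalty $\theta D_\varphi$. The indicator of $\{\nu\}$ gives $J(\nu)$. A claim that attains $V(X,\nu)$ is called a \emph{worst case} for $X$.

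\begin{definition}\label{def:sl}
An admissible claim $Y$ is a \emph{stop-loss rule} for $X\in\mc A$ if, for an independent copy $(X',Y')$ of $(X,Y)$,
\[
\mP\big(Y<Y',\ X(Y)>X'(Y)\big)=0 .
\]
It is a \emph{take-profit rule} if this holds with $X(Y)<X'(Y)$ instead.
\end{definition}

Both wealth processes are evaluated at the settlement of the first scenario. The definition says that a scenario is never settled while a poorer one continues.

Let $(\Pi_sh)(z)=\E[\rho_sh(z\rho_s)]$ be the price of the payoff $h(z\rho_s)$. The two single-crossing conditions are
\begin{align}
\Pi_{\tau(y')-\tau(y)}I(\cdot,y')&\le I(\cdot,y)\quad\text{for all }y<y',\tag{SL}\label{SL}\\
\Pi_{\tau(y')-\tau(y)}I(\cdot,y')&\ge I(\cdot,y)\quad\text{for all }y<y'.\tag{TP}\label{TP}
\end{align}
These are the supermartingale and submartingale conditions of the introduction. Condition \eqref{SL} says that a given marginal utility is cheaper to finance for a larger value of the claim, which is settled later.

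\subsection{Examples and applications}

\begin{example}[Fixed settlement date]
Let $\tau\equiv T$. Every coupling of $X_T$ with $\nu$ is admissible. A stop-loss rule is a claim that is comonotone with $X_T$, and \eqref{SL} says that $U_x$ is nonincreasing in $y$.
\end{example}

\begin{example}[Intractable horizon]\label{ex:horizon}
Let $\tau(y)=y$ and $U(x,y)=u(x)$ with $u\in C^3$. If $zI(z)$ is concave, then \eqref{SL} follows from Jensen's inequality. Differentiating $\Pi_sI$ at $s=0$ gives the converse. Since $(zI)''=(2(u'')^2-u'u''')/(u'')^3$, condition \eqref{SL} is
\[
-u'''/u''\le 2\,(-u''/u'),
\]
and \eqref{TP} is the reverse inequality. For constant relative risk aversion $\gamma$ the two cases are $\gamma\ge1$ and $\gamma\le1$.
\end{example}

\begin{example}[Weighted power utility]
Let $U(x,y)=\beta(y)x^{1-\gamma}/(1-\gamma)$ with $\gamma\ne1$ and $\beta$ positive and continuous. The weight can describe discounting, interest or a proportional loss. Condition \eqref{SL} holds if and only if $\beta(y)\exp\{(1-\gamma)\kappa^2\tau(y)/(2\gamma)\}$ is nonincreasing, and \eqref{TP} holds if and only if it is nondecreasing.
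\end{example}

\subsection{Notations and concepts}

\subsubsection{Classes of strategies}
The letter $C$ denotes constants that do not depend on the grids used below. Fix $p\in(0,1)$ with $p>1-\gamma_0$, and put $\Theta(x)=x^p-x^{-\gamma_1}$. Assumption~\ref{asp:U} gives
\begin{equation}\label{eq:growth}
U_x\le C\Theta',\qquad |U|\le C(1+|\Theta|).
\end{equation}
Define
\[
\mc A_0=\{X\in\mc A:\ 0\le\pi\le\kappa X/\gamma_0\},\qquad
\mc A_1=\{X\in\mc A:\ \E\sup\nolimits_t|\Theta(X_t)|<\infty\}.
\]

For $X\in\mc A$, the maximal inequality shows that $\sup_t\rho_tX_t$ has all moments of order less than one. H\"older's inequality then gives $\E\sup_tX_t^p<\infty$. So the expectations in \eqref{eq:problem} are defined in $[-\infty,\infty)$, and
\begin{equation}\label{eq:mix}
(1-\delta)X+\delta x_0\in\mc A_1\qquad\text{for }0<\delta<1 .
\end{equation}
By concavity of $U$, the suprema in \eqref{eq:problem} may be restricted to $\mc A_1$.

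A process $X\in\mc A_0$ is a stochastic exponential with bounded coefficients. Hence $\sup_t|\Theta(X_t)|$ is bounded in $L^2$ uniformly on $\mc A_0$, and the laws of $\log X$ are tight in $C[0,T]$. In particular $\mc A_0\subset\mc A_1$, and there is a function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:modulus}
\E\big|U(X(Y),Y)-U(X(Y'),Y')\big|\le\omega(\varepsilon)\qquad\text{if }X\in\mc A_0,\ \E|Y-Y'|\le\varepsilon .
\end{equation}

The next lemma is a form of the compactness theorem of \citet{baxter}. Its proof is in Appendix~\ref{app:compact}.

\begin{lemma}\label{lem:compact}
Every sequence of admissible claims has a subsequence $(Y_j)$ and an admissible claim $Y$ such that $(X,Y_j)\to(X,Y)$ in law on $C[0,T]\times\mc Y$ for all $X\in\mc A$. For $X\in\mc A_1$, the function $V(X,\cdot)$ is finite, convex and weakly lower semicontinuous.
\end{lemma}

\subsubsection{The Merton operator}
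Let $\mc V$ be the set of concave $v:(0,\infty)\to\mR$ whose right derivative $v'$ is positive, with $x^{\gamma_0}v'(x)$ nonincreasing. These are the strictly increasing concave transforms of the utility with constant relative risk aversion $\gamma_0$. Therefore $\mc V$ is closed under finite minima, and it contains every $U(\cdot,y)$.

For $v\in\mc V$ let $\tilde v(z)=\max_x\{v(x)-zx\}$. The unique maximizer is $h_v(z)=-\tilde v'(z)$. It is a continuous nonincreasing map of $(0,\infty)$ onto itself, and $z^{1/\gamma_0}h_v(z)$ is nondecreasing. Every map with these properties comes from some $v\in\mc V$. Since $h_v$ inverts $v'$,
\begin{equation}\label{eq:order}
h_v\le h_u\iff v'\le u'\iff u-v\text{ is nondecreasing}.
\end{equation}

The operator $\Pi_s$ preserves the listed properties of $h_v$. So we may define $\mc M_sv\in\mc V$ as the function with conjugate $z\mapsto\E[\tilde v(z\rho_s)]$, and then
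\[
h_{\mc M_sv}=\Pi_sh_v .
\]
The operators $\mc M_s$ form a monotone semigroup, commute with the addition of constants, and satisfy $\mc M_sv\ge v$. The martingale method \citep[Chapter 3]{karatzas} gives, for $X\in\mc A_1$,
\begin{equation}\label{eq:merton}
\E[v(X_{t+s})\mid\mc G_t]\le(\mc M_sv)(X_t).
\end{equation}
Indeed, put $Z=(\mc M_sv)'(X_t)$ and apply $v(x)\le\tilde v(z)+zx$ at $z=Z\rho_{t+s}/\rho_t$. Equality holds for the \emph{Merton strategy}
\[
X_r=(\Pi_{t+s-r}h_v)(Z\rho_r/\rho_t),\qquad t\le r\le t+s .
\]
Its exposure is $\pi_r=-\kappa z(\Pi_{t+s-r}h_v)'(z)$ at $z=Z\rho_r/\rho_t$, which lies in $[0,\kappa X_r/\gamma_0]$.

\section{\bf Duality}\label{sec:dual}

In this section the claim takes values in a grid $y_1<\dots<y_n$. Write $t_0=0$, $t_k=\tau(y_k)$, $U_k=U(\cdot,y_k)$ and $I_k=I(\cdot,y_k)$. Such a claim has the form $Y=y_N$, where $N\in\{1,\dots,n\}$ is a stopping time of $(\mc G_{t_k})_k$.

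We attach a multiplier $\psi\in\mR^n$ to the constraint on the law. Define functions in $\mc V$ backwards by
\begin{equation}\label{eq:recursion}
\begin{gathered}
v_n=U_n-\psi_n,\qquad w_k=\mc M_{t_{k+1}-t_k}v_{k+1}\quad(0\le k<n),\\
v_k=\min\{U_k-\psi_k,\ w_k\}\quad(1\le k<n).
\end{gathered}
\end{equation}
We write $w_0^\psi$ when the dependence on $\psi$ matters. Let $X^\psi\in\mc A_0$ follow the Merton strategy for $v_{k+1}$ on each interval $[t_k,t_{k+1}]$ and hold cash after $t_n$.

\begin{lemma}\label{lem:game}
Let $Y=y_N$ be an admissible claim.
\begin{enumerate}
\item We have $\E[U(X^\psi(Y),Y)]\ge w_0(x_0)+\E[\psi_N]$.
\item If $X\in\mc A_1$ and $v_k(X_{t_k})=w_k(X_{t_k})$ on $\{N>k\}$ for $1\le k<n$, then $v_{k\wedge N}(X_{t_{k\wedge N}})$ is a supermartingale in $k\ge1$, and $\E[v_N(X_{t_N})]\le w_0(x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\min_{j\ge k}(U_j-\psi_j)\le v_k\le U_k-\psi_k$, all terms are integrable. For $X^\psi$ we have equality in \eqref{eq:merton}. As $v_k\le w_k$, the sequence $v_k(X^\psi_{t_k})$ is a submartingale, and its first term has mean $w_0(x_0)$. Optional sampling and $v_k\le U_k-\psi_k$ give (1). Statement (2) follows from \eqref{eq:merton}.
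\end{proof}

Apply (2) with $N$ the first index at which $v_k(X_{t_k})=U_k(X_{t_k})-\psi_k$. Together with (1), this gives
\begin{equation}\label{eq:lagr}
w_0^\psi(x_0)=\max_{X\in\mc A_1}\ \inf_N\ \E[U_N(X_{t_N})-\psi_N].
\end{equation}
The infimum is jointly concave in $(X,\psi)$, so $w_0^\psi(x_0)$ is concave in $\psi$.

\begin{theorem}[Dual relation]\label{thm:finite}
Suppose that $\alpha$ is finite only at laws carried by the grid, and that it is finite at some $\nu_0$ charging every grid point. Then
\begin{equation}\label{eq:finite}
J^\alpha=\max_{\psi\in\mR^n}\Big\{w_0^\psi(x_0)+\min_\nu\big(\psi\cdot\nu+\alpha(\nu)\big)\Big\},
\end{equation}
and $X^\psi$ is optimal for every maximizer $\psi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:game}(1), $X^\psi$ guarantees the expression in braces.

Conversely, let $X\in\mc A_1$. The function $V(X,\cdot)$ is finite and convex on the simplex, and $\alpha$ is finite at a relative interior point. Fenchel's duality theorem \citep[Theorem 31.1]{rockafellar} provides $\psi$ with
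\[
\inf_\nu\{V(X,\nu)+\alpha(\nu)\}=\inf_\nu\{V(X,\nu)-\psi\cdot\nu\}+\min_\nu\{\psi\cdot\nu+\alpha(\nu)\}.
\]
By \eqref{eq:lagr}, the first term on the right is at most $w_0^\psi(x_0)$.

It remains to show that the maximum is attained. The objective is continuous and does not change when a constant is added to $\psi$. Since $w_0^\psi\le\mc M_{t_k}U_k-\psi_k$ for every $k$, the objective is at most a constant plus $\psi\cdot\nu_0-\max_k\psi_k$. This bound tends to $-\infty$ as $\max_k\psi_k-\min_k\psi_k\to\infty$.
\end{proof}

For the Kullback--Leibler penalty with weight $\theta$, the second term in \eqref{eq:finite} equals $-\theta\log\sum_k\nu_0(\{y_k\})e^{-\psi_k/\theta}$.

\section{\bf Existence of the optimal decision}\label{sec:exist}

Given a finite grid, let $r(y)$ be the smallest grid point not less than $y$. If $Y$ is admissible and does not exceed the last grid point, then $r(Y)$ is admissible. We use this rounding to pass to general laws. No single-crossing condition is needed.

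\begin{theorem}\label{thm:exist}
The problem $J^\alpha$ has an optimal strategy in $\mc A_0$. Moreover,
\[
J^\alpha=\min_\nu\{J(\nu)+\alpha(\nu)\}.
\]
If $\nu^*$ attains the minimum, then every strategy that is optimal for $J^\alpha$ is optimal for $J(\nu^*)$.
\end{theorem}

\begin{proof}
\textbf{Step 1}: \textit{Reduction to $\mc A_0$.}
Put $J_0(\nu)=\sup_{X\in\mc A_0}V(X,\nu)$. Let $\nu_j$ be the image of $\nu$ under rounding to the multiples of $T/j$. By \eqref{eq:modulus}, $J_0(\nu_j)\le J_0(\nu)+\omega(T/j)$. Theorem~\ref{thm:finite}, applied on the support of $\nu_j$, gives $J(\nu_j)=J_0(\nu_j)$. For $X\in\mc A_1$, Lemma~\ref{lem:compact} now yields
\[
V(X,\nu)\le\liminf_jV(X,\nu_j)\le\liminf_jJ_0(\nu_j)\le J_0(\nu).
\]
Hence $J=J_0$.

\textbf{Step 2}: \textit{Minimax.}
The function $V$ is bounded on $\mc A_0\times\mc P(\mc Y)$. So, for strategies in $\mc A_0$, we may restrict $\nu$ to a sublevel set of $\alpha$, which is convex and compact. There $V+\alpha$ is concave in $X$, and convex and lower semicontinuous in $\nu$. The minimax theorem of \citet{fan} gives
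\[
J^\alpha\ge\sup_{X\in\mc A_0}\min_\nu\{V(X,\nu)+\alpha(\nu)\}=\min_\nu\{J(\nu)+\alpha(\nu)\}\ge J^\alpha .
\]

\textbf{Step 3}: \textit{Attainment.}
The map $X\mapsto X_T$ identifies $\mc A_0$ with a bounded convex subset of $L^2(\mQ)$. Convergence in this space implies convergence of $\pi$ in $L^2(\dd t\otimes\mQ)$ and uniform convergence of $X$ in probability. Thus the subset is closed. By \eqref{eq:growth} and uniform integrability, the objective is continuous on it. The objective is concave, so it is weakly upper semicontinuous and attains its maximum.

Finally, any optimal $X^*$ satisfies $J^\alpha\le V(X^*,\nu^*)+\alpha(\nu^*)\le J(\nu^*)+\alpha(\nu^*)=J^\alpha$.
\end{proof}

\section{\bf The stop-loss principle}\label{sec:main}

The proof has three parts. We first attach a deterministic floor to a stop-loss rule. We then turn the floor into a multiplier $\psi$ on a finite grid. Finally we compare the original strategy with $X^\psi$. Throughout, $\bar y$ is the largest point in the support of $\nu$.

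\subsection{Stop-loss rules and their floors}

The \emph{floor} of a stop-loss rule $Y$ for $X$ is
\[
\ell(y)=\essinf_{\{Y>y\}}X(y)\quad(y<\bar y),\qquad \ell(y)=\infty\quad(y\ge\bar y).
\]
We use the following fact. For any extended real function $g$ on $\mc Y$,
\begin{equation}\label{eq:countable}
g(y)\le\limsup_{s\uparrow y}g(s)\qquad\text{for all but countably many }y .
\end{equation}
Indeed, an exceptional point is isolated from the left in $\{g>a\}$ for some rational $a$, and a subset of the line has only countably many such points.

\begin{lemma}\label{lem:floor}
Every $X\in\mc A$ has a stop-loss rule in $\mc T(\nu)$. For each such rule $Y$, the floor is upper semicontinuous, and almost surely
\begin{equation}\label{eq:floor}
X(y)\ge\ell(y)\ \text{ for all }y<Y,\qquad X(Y)\le\ell(Y).
\end{equation}
If $\nu$ has no atoms, then $X(Y)=\ell(Y)$ almost surely.
\end{lemma}

\begin{proof}
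Suppose first that $\nu$ has finite support. At each support point $y_k$ in turn, settle the mass $\nu(\{y_k\})$ of remaining scenarios with the lowest $X(y_k)$, using $\Xi$ to break ties. This gives a stop-loss rule. For general $\nu$, approximate by finitely supported laws and apply Lemma~\ref{lem:compact}. The event in Definition~\ref{def:sl} is an open subset of $(C[0,T]\times\mc Y)^2$, so it remains null in the limit.

If $\ell(y)<a$, then $\mP(Y>y,\,X(y)<a)>0$. By continuity of paths this persists near $y$, so $\ell$ is upper semicontinuous. The first inequality in \eqref{eq:floor} holds at every point in the support of the law of $(X,Y)$, because every neighborhood of such a point has positive mass. The second follows from Definition~\ref{def:sl} and Fubini's theorem. Finally, $X(Y)\ge\limsup_{s\uparrow Y}\ell(s)$ on $\{Y>0\}$, and \eqref{eq:countable} gives the last assertion.
\end{proof}

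The same proof gives the mirror statement for take-profit rules. There $\ell$ is the \emph{ceiling}, defined by the essential supremum for $y<\bar y$ and equal to $0$ for $y\ge\bar y$. The inequalities in \eqref{eq:floor} are reversed.

\subsection{From a floor to a multiplier}

Take a grid $y_1<\dots<y_n$ and levels $\ell_1,\dots,\ell_{n-1}\in(0,\infty)$. In \eqref{eq:recursion}, choose backwards
\begin{equation}\label{eq:psi}
\psi_n=0,\qquad\psi_k=U_k(\ell_k)-w_k(\ell_k).
\end{equation}
This is possible because $w_k$ depends only on $\psi_{k+1},\dots,\psi_n$.

\begin{lemma}\label{lem:cross}
Let $1\le k<n$. Under \eqref{SL}, we have $v_k=w_k$ on $[\ell_k,\infty)$, and
\begin{gather}
U_k-\psi_k-v_k\le C\big(\Theta-\Theta(\ell_k)\big)^+,\label{eq:gap}\\
h_{v_k}=\max\big\{\min\{I_k,\ell_k\},\ \Pi_{t_{k+1}-t_k}h_{v_{k+1}}\big\}.\label{eq:bermudan}
\end{gather}
Under \eqref{TP}, we have $v_k=w_k$ on $(0,\ell_k]$, and $U_k-\psi_k-v_k\le C(\Theta(\ell_k)-\Theta)^+$. The constant does not depend on the grid or on the levels.
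\end{lemma}

\begin{proof}
Assume \eqref{SL}, and suppose that $h_{v_{k+1}}\le I_{k+1}$. This holds for $k+1=n$. Then
\[
h_{w_k}=\Pi_{t_{k+1}-t_k}h_{v_{k+1}}\le\Pi_{t_{k+1}-t_k}I_{k+1}\le I_k .
\]
By \eqref{eq:order}, the function $U_k-\psi_k-w_k$ is nondecreasing, and it vanishes at $\ell_k$. Hence $v_k$ equals $U_k-\psi_k$ to the left of $\ell_k$ and $w_k$ to the right.

The maximizer of $v_k(x)-zx$ is therefore $I_k(z)$ if $I_k(z)\le\ell_k$, it is $h_{w_k}(z)$ if $h_{w_k}(z)\ge\ell_k$, and it is $\ell_k$ otherwise. This is \eqref{eq:bermudan}. It implies $h_{v_k}\le I_k$, which completes the induction. Inequality \eqref{eq:gap} follows from $U_k'-w_k'\le U_k'\le C\Theta'$.

Under \eqref{TP}, the same induction gives $I_k\le h_{v_k}\le h_{w_k}$, with the two sides of $\ell_k$ exchanged. Hence
\[
h_{w_k}\le\Pi_{t_n-t_k}I_n\le C_1I_n,\qquad C_1=\sup_{s\le T}\E\big[\rho_s\max\{1,\rho_s^{-1/\gamma_0}\}\big].
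\]
So $w_k'(x)\le U_n'(x/C_1)\le C_1^{\gamma_1}U_n'(x)\le C\Theta'(x)$. Integrating $w_k'-U_k'$ from $x$ to $\ell_k$ gives the stated bound.
\end{proof}

A floor need not be continuous, so the grid has to be chosen with care. The following lemma, proved in Appendix~\ref{app:round}, does this.

\begin{lemma}\label{lem:round}
Let $Y$ have law $\nu$, and let $(B(y))_{y\in\mc Y}$ be a continuous process with $\E\sup_y|B(y)|<\infty$. Let $f:[0,\bar y]\to[-\infty,\infty]$ be Borel, with $f(\bar y)=\infty$ and $B(Y)\le f(Y)$ almost surely. Then for every finite $S\subset\{f>-\infty\}$ and every $\varepsilon>0$ there is a finite grid in $\{f>-\infty\}$, containing $S$ and $\bar y$, such that $\sigma=r(Y)$ satisfies
\[
\E[\sigma-Y]\le\varepsilon,\qquad\E\big[(B(\sigma)-f(\sigma))^+\big]\le\varepsilon .
\]
\end{lemma}

\subsection{Completion of the stop-loss principle}

\begin{theorem}[Stop-loss principle]\label{thm:main}
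Under Assumption~\ref{asp:U}, the following statements are equivalent.
\begin{enumerate}
\item Condition \eqref{SL} holds.
\item For every $\nu\in\mc P(\mc Y)$,
\begin{equation}\label{eq:main}
J(\nu)=\max\big\{\E[U(X(Y),Y)]:\ X\in\mc A,\ Y\in\mc T(\nu)\text{ is a stop-loss rule for }X\big\}.
\end{equation}
\item For every $\nu\in\mc P(\mc Y)$ and every $X^*$ that is optimal for $J(\nu)$, each stop-loss rule for $X^*$ in $\mc T(\nu)$ is a worst case for $X^*$.
\end{enumerate}
The same equivalence holds with \eqref{TP} and take-profit rules.
\end{theorem}

\begin{proof}
\textbf{Step 1}: \textit{Under \eqref{SL}, no stop-loss pair exceeds the robust value.}
Let $Y\in\mc T(\nu)$ be a stop-loss rule for $X$. We show that
\begin{equation}\label{eq:key}
\E[U(X(Y),Y)]\le J(\nu).
\end{equation}
The mixture \eqref{eq:mix} has the same stop-loss rules as $X$. By concavity we may therefore assume that $X\in\mc A_1$.

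Let $\ell$ be the floor. Apply Lemma~\ref{lem:round} with $B(y)=\Theta(X(y))$ and $f=\Theta(\ell)$. This gives a grid with $y_n=\bar y$ and $\ell_k:=\ell(y_k)\in(0,\infty)$ for $k<n$. Define $\psi$ by \eqref{eq:psi}, and write $\sigma=r(Y)=y_N$.

On $\{N>k\}=\{Y>y_k\}$ we have $X_{t_k}\ge\ell_k$. Hence $v_k(X_{t_k})=w_k(X_{t_k})$ there, and Lemma~\ref{lem:game}(2) applies. We obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
\E[U(X(\sigma),\sigma)]-C\varepsilon
&\le\E[v_N(X_{t_N})]+\E[\psi_N]\\
&\le w_0(x_0)+\E[\psi_N]\\
&\le V(X^\psi,\nu)+\omega(\varepsilon)\ \le\ J(\nu)+\omega(\varepsilon).
\end{aligned}
\end{equation}
The first inequality comes from \eqref{eq:gap} and Lemma~\ref{lem:round}. For the third, let $Y'\in\mc T(\nu)$ be arbitrary. Then $r(Y')$ is admissible, it has the law of $\sigma$, and $\E[r(Y')-Y']\le\varepsilon$. Apply Lemma~\ref{lem:game}(1) to $r(Y')$, and then apply \eqref{eq:modulus} to $X^\psi\in\mc A_0$.

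As $\varepsilon\to0$, the left-hand side of \eqref{eq:chain} tends to $\E[U(X(Y),Y)]$ by dominated convergence. This proves \eqref{eq:key}. Under \eqref{TP}, use the ceiling with $B=-\Theta(X)$ and $f=-\Theta(\ell)$, and the second half of Lemma~\ref{lem:cross}.

\textbf{Step 2}: \textit{(1) implies (2), and (2) implies (3).}
An optimal $X^*$ exists by Theorem~\ref{thm:exist}, and it has a stop-loss rule in $\mc T(\nu)$ by Lemma~\ref{lem:floor}. Any such rule $Y$ satisfies $\E[U(X^*(Y),Y)]\ge V(X^*,\nu)=J(\nu)$. With \eqref{eq:key} this gives (2). With (2) it gives (3).

\textbf{Step 3}: \textit{(3) implies (1).}
Suppose that \eqref{SL} fails. By continuity it fails for some $0<y_1<y_2$, and then $t_1>0$. By \eqref{eq:order}, the function $\Gamma=U_1-\mc M_{t_2-t_1}U_2$ is not nondecreasing. Choose $x_1<x_2$ and $a$ with $\Gamma(x_1)>a>\Gamma(x_2)$. Put $\psi=(a,0)$ on the grid $\{y_1,y_2\}$. The variable $\xi=X^\psi_{t_1}=h_{v_1}(w_0'(x_0)\rho_{t_1})$ charges every open subinterval of $(0,\infty)$.

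The map $\psi\mapsto w_0^\psi(x_0)$ is concave and nonincreasing, and adding a constant to $\psi$ lowers it by that constant. So it has a supergradient $-\nu$ at $\psi$, where $\nu$ is a probability vector. Lowering $\psi_1$ strictly raises $v_1$ near $x_2$, and lowering $\psi_2$ strictly raises $v_1$ near $x_1$. Either change strictly raises $\E[v_1(\xi)]$, and hence $w_0(x_0)$. Thus both entries of $\nu$ are positive. By Theorem~\ref{thm:finite}, $X^\psi$ is optimal for $\nu$ and $J(\nu)=\E[v_1(\xi)]+\psi\cdot\nu$.

For $Y\in\mc T(\nu)$ it follows that
\[
\E[U(X^\psi(Y),Y)]-J(\nu)=\E\big[(\Gamma(\xi)-a)^+;\,Y=y_1\big]+\E\big[(\Gamma(\xi)-a)^-;\,Y=y_2\big].
\]
A worst case must therefore take the value $y_1$ when $\xi$ is near $x_2$, and the value $y_2$ when $\xi$ is near $x_1$. No stop-loss rule does this. Since stop-loss rules exist, (3) fails. For \eqref{TP}, the same argument applies with $x_1>x_2$.
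\end{proof}

Let $\mc L(\nu)$ be the set of floors of stop-loss rules in $\mc T(\nu)$, as $X$ ranges over $\mc A$. It does not depend on $U$. Lemma~\ref{lem:floor} and Theorems~\ref{thm:exist} and~\ref{thm:main} give the following.

\begin{corollary}[Floor formulation]\label{cor:floor}
Suppose that \eqref{SL} holds.
\begin{enumerate}
\item If $\nu$ has no atoms, then
\[
J(\nu)=\max_{\ell\in\mc L(\nu)}\int U(\ell(y),y)\,\nu(\dd y).
\]
\item Let $X^*$ be optimal for $J^\alpha$, and let $\nu^*$ be as in Theorem~\ref{thm:exist}. Every stop-loss rule $Y^*\in\mc T(\nu^*)$ for $X^*$ satisfies $J^\alpha=\E[U(X^*(Y^*),Y^*)]+\alpha(\nu^*)$.
\end{enumerate}
\end{corollary}

For constant $\tau$ and atomless $\nu$, the floor is the quantile function of $X_T$ composed with the distribution function of $\nu$. Part (1) is then the usual quantile formulation.

\subsection{The form of the optimal wealth}

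Equation \eqref{eq:bermudan} is the pricing recursion of a Bermudan option. Its exercise value is the Merton payoff $I_k$, capped at the floor. For a floor $\ell$ and $y<\bar y$, define the corresponding American price
\begin{equation}\label{eq:american}
H(y,z)=\sup_{\varsigma}\ \E\Big[\frac{\rho(\varsigma)}{\rho(y)}\min\Big\{I\Big(z\frac{\rho(\varsigma)}{\rho(y)},\varsigma\Big),\ \ell(\varsigma)\Big\}\Big].
\end{equation}
The supremum is over admissible $\varsigma$ with finitely many values in $(y,\bar y]$.

\begin{theorem}\label{thm:form}
Suppose that \eqref{SL} holds. Let $X^*\in\mc A_0$ be optimal for $J(\nu)$, and let $Y^*\in\mc T(\nu)$ be a stop-loss rule for $X^*$ with floor $\ell$.
\begin{enumerate}
\item There is a sequence of grids along which the strategies $X^\psi$ built from $\ell$ by \eqref{eq:psi} satisfy $V(X^\psi,\nu)\to J(\nu)$.
\item There are a constant $\lambda\in[0,\infty]$ and a deterministic lower semicontinuous function $\zeta:\mc Y\to[0,\infty]$ such that, for all but countably many $y<\bar y$, almost surely on $\{Y^*>y\}$,
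\[
X^*(y)=H(y,Z(y)),\qquad Z(y)=\rho(y)\min\Big\{\lambda,\ \min_{s\le y}\frac{\zeta(s)}{\rho(s)}\Big\}\in(0,\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1}: \textit{Choice of grids.}
Restrict the values of $\varsigma$ in \eqref{eq:american} to a grid ending at $\bar y$. Points with $\ell=0$ may be discarded, since exercise there pays nothing. Let $k\ge0$ be the number of grid points not exceeding $y$. By \eqref{eq:bermudan} and backward induction, the restricted price is $h_w(z)$, where
\[
w=\mc M_{t_{k+1}-\tau(y)}v_{k+1}.
\]
It lies between $\Pi_{\tau(\bar y)-\tau(y)}I(\cdot,\bar y)$ and $I(\cdot,y)$. Its logarithm is $1/\gamma_0$-Lipschitz in $\log z$. Hence $H(y,\cdot)$ is a continuous nonincreasing map onto $(0,\infty)$.

Use Lemma~\ref{lem:round}, as in the proof of Theorem~\ref{thm:main}, with $\varepsilon=1/j$. We choose the sets $S$ so that the grids increase and the restricted prices $H_j$ converge to $H$ at all rational $(y,z)$. By the Lipschitz bound they converge for rational $y$ and all $z$. For general $y$, a finite subset of $(y,\bar y]$ lies above some rational $q>y$. The price restricted to this subset is at most
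\[
\Pi_{\tau(q)-\tau(y)}H(q,\cdot)=\lim_j\Pi_{\tau(q)-\tau(y)}H_j(q,\cdot)\le\lim_jH_j(y,\cdot).
\]
Thus $H_j\uparrow H$ everywhere.

For the pair $(X^*,Y^*)$, both ends of \eqref{eq:chain} tend to $J(\nu)$. This proves (1), and it shows that
\[
\delta_j:=w_0(x_0)-\E[v_N(X^*_{t_N})]\longrightarrow0 .
\]

\textbf{Step 2}: \textit{A reflected kernel on each grid.}
On the $j$th grid put $\lambda_j=w_0'(x_0)$. Put $\zeta_j(y_i)=w_i'(\ell_i)$ for $1\le i<n$, and $\zeta_j=\infty$ elsewhere. Define $Z_j$ from $(\lambda_j,\zeta_j)$ by the formula in the theorem. So $Z_j$ moves in proportion to $\rho$ between grid points, and at $y_i$ its value $z$ is replaced by $z'=\min\{z,\zeta_j(y_i)\}$.

Since $v_i=w_i$ on $[\ell_i,\infty)$,
\[
\tilde v_i(z)\ge\max_{x\ge\ell_i}\{w_i(x)-zx\}=\tilde w_i(z')-\ell_i(z-z').
\]
Consequently,
\begin{equation}\label{eq:reflect}
\tilde v_i(z)+zx\ge\tilde w_i(z')+z'x\qquad\text{for }x\ge\ell_i .
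\end{equation}

Fix $y<\bar y$, and let $k$ and $w$ be as in Step 1. Start from $w_0(x_0)=\tilde w_0(\lambda_j)+\lambda_jx_0$. Between grid points, use the definition of $\mc M$ and the martingale property of $\rho X^*$. At a grid point $y_i\le y$, use \eqref{eq:reflect} on $\{N>i\}$, and use $\tilde v_i(z)+zx\ge v_i(x)$ on $\{N=i\}$. This gives
\[
w_0(x_0)\ge\E[v_N(X^*_{t_N});\,N\le k]+\E\big[\tilde w(Z_j(y))+Z_j(y)X^*(y);\,N>k\big].
\]
By \eqref{eq:merton} and Lemma~\ref{lem:game}(2), $\E[w(X^*(y));\,N>k]\ge\E[v_N(X^*_{t_N});\,N>k]$. Since $\{Y^*>y\}\subset\{N>k\}$, the nonnegative variable
\[
G_j=\tilde w(Z_j(y))+Z_j(y)X^*(y)-w(X^*(y))
\]
satisfies $\E[G_j;\,Y^*>y]\le\delta_j$.

\textbf{Step 3}: \textit{Passage to the limit.}
Along a subsequence, $\lambda_j$ converges to some $\lambda\in[0,\infty]$, and $\zeta_j$ has a $\Gamma$-limit $\zeta$, which is lower semicontinuous \citep[Theorem 8.5]{dalmaso}. For every path,
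\[
\min_{s\le y}\frac{\zeta(s)}{\rho(s)}\le\liminf_j\min_{s\le y}\frac{\zeta_j(s)}{\rho(s)}\le\limsup_j\min_{s\le y}\frac{\zeta_j(s)}{\rho(s)}\le\inf_{s<y}\frac{\zeta(s)}{\rho(s)} .
\]
By \eqref{eq:countable} for $-\zeta$, the two ends agree for $y$ outside a deterministic countable set. Fix such a $y$. Then $Z_j(y)\to Z(y)$ in $[0,\infty]$. Along a further subsequence, $G_j\to0$ almost surely on $\{Y^*>y\}$.

For every $z>0$, the inequality $w(x)\le\tilde w(z)+zx$ and the monotonicity of $H_j(y,\cdot)=-\tilde w'$ give
\[
G_j\ge\int_{Z_j(y)}^z\big(H_j(y,s)-X^*(y)\big)\,\dd s\ge\big(z-Z_j(y)\big)\big(H_j(y,z)-X^*(y)\big).
\]
Hence, on $\{Y^*>y\}$, we have $H(y,z)\le X^*(y)$ for $z>Z(y)$ and $H(y,z)\ge X^*(y)$ for $z<Z(y)$. The map $H(y,\cdot)$ is continuous and onto $(0,\infty)$, and $0<X^*(y)<\infty$. So $Z(y)\in(0,\infty)$ and $H(y,Z(y))=X^*(y)$.
\end{proof}

By Theorem~\ref{thm:exist}, part (2) also describes the optimal strategies in $\mc A_0$ under marginal ambiguity, with $\nu=\nu^*$.

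\section{\bf Explicit solutions}\label{sec:explicit}

In this section $\tau(y)=y$, so the claim is the horizon.

\subsection{The inverse first-passage time}

Let $\nu(\{0\})=0$. There is an upper semicontinuous function $b$ with values in $[-\infty,\infty]$ such that
\[
\hat Y=\inf\{t>0:\ W_t\le b(t)\}
\]
has law $\nu$, and this stopping time is almost surely unique. This is the solution of Shiryaev's inverse first-passage problem; see \citet{anulova}, \citet[Theorems 2.3 and 2.5]{ekstrom} and \citet[Corollary 1.1]{bees}.

Choose $\hat\lambda>0$ with $\E[\rho_{\hat Y}I(\hat\lambda\rho_{\hat Y},\hat Y)]=x_0$. Let $\hat X$, with exposure $\hat\pi$, replicate the payoff $I(\hat\lambda\rho_{\hat Y},\hat Y)$ at time $\hat Y$ and hold cash afterwards. Put $\hat J=\E[U(\hat X_{\hat Y},\hat Y)]$. By the martingale method, $\hat J$ is the value of an investor who knows that her horizon is $\hat Y$, and her optimal payoff is unique.

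\begin{theorem}\label{thm:ifp}
Suppose that $\tau(y)=y$, that $\nu(\{0\})=0$, and that \eqref{SL} holds. Then $J(\nu)\le\hat J$, with equality if and only if $\hat\pi\ge0$ holds $\dd t\otimes\mP$-almost everywhere. In the case of equality, every optimal $X^*$ agrees with $\hat X$ on $[0,\hat Y]$, and
\[
\E[U(X_{\hat Y},\hat Y)]\le\E[U(X^*_{\hat Y},\hat Y)]\le\E[U(X^*_Y,Y)]\qquad\text{for all }X\in\mc A,\ Y\in\mc T(\nu).
\]
Equality holds in particular if $U(x,y)=u(x)$ and $b(t)+\kappa t/2$ is nondecreasing on $(0,\bar y)$.
\end{theorem}

\begin{proof}
Since $\hat Y\in\mc T(\nu)$, we have $J(\nu)\le\hat J$.

Suppose that equality holds, and let $X^*$ be optimal. Then $\E[U(X^*_{\hat Y},\hat Y)]\ge\hat J$, so $X^*_{\hat Y}=\hat X_{\hat Y}$. The supermartingale $\rho X^*$ thus has mean $x_0$ at $\hat Y$, and it is a martingale up to that time. Hence $X^*=\hat X$ on $[0,\hat Y]$, and the displayed inequalities follow. Taking $X^*\in\mc A_0$ shows that $\hat\pi\ge0$.

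Conversely, suppose that $\hat\pi\ge0$. The set $O=\{(t,a):0<t<\bar y,\ a>b(t)\}$ is open. By the Markov property, $\hat X_t=g(t,W_t)$ for $0<t<\hat Y$, where $g$ is the $\mQ$-expected payoff at the exit from $O$. The function $g$ is locally bounded and has the mean value property for Brownian motion with drift. It is therefore smooth in $O$, and $\hat\pi_t=g_a(t,W_t)$.

The process $(t,W_t)$ visits every open subset of $O$ before $\hat Y$ with positive probability. To see this, note that $b$ is bounded above on compact subintervals of $(0,\bar y)$. By upper semicontinuity, any point of $O$ is joined to any later point by a continuous graph with a tube around it inside $O$. The support theorem applies to this tube. It follows that $g_a\ge0$ throughout $O$.

Take an independent copy, marked by primes. On $\{\hat Y<\hat Y'\}$ we have $W_{\hat Y}\le b(\hat Y)<W'_{\hat Y}$. For $t$ slightly smaller than $\hat Y$, both paths lie in $O$ and $W_t<W'_t$, so $\hat X_t\le\hat X'_t$. Letting $t\uparrow\hat Y$ shows that $\hat Y$ is a stop-loss rule for $\hat X$. Theorem~\ref{thm:main} gives $\hat J\le J(\nu)$.

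Under the last hypothesis, $m(t)=I(\hat\lambda e^{-\kappa b(t)-\kappa^2t/2})$ is nondecreasing, where $I(\infty)=0$. For $0<t\le s<\hat Y$ we have $I(\hat\lambda\rho_s)>m(s)\ge m(t)$. So $\hat X_{\hat Y}\ge m(t)$ on $\{\hat Y>t\}$, and taking conditional expectations under $\mQ$ gives $\hat X_t\ge m(t)$ there. Also $\hat X_{\hat Y}\le m(\hat Y)$ on $\{\hat Y<\bar y\}$. Again $\hat Y$ is a stop-loss rule for $\hat X$, and $\hat J\le J(\nu)$.
\end{proof}

\begin{remark}\label{rem:fail}
The inequality can be strict for simple laws. Let $U(x,y)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>1$. Then $\rho I(\hat\lambda\rho)$ has strictly negative drift, so $x_0<I(\hat\lambda)$. Suppose that $J(\nu)=\hat J$, and take an optimal $X^*\in\mc A_0$. The process $\log(X^*/I(\hat\lambda\rho))$ starts below zero, has bounded coefficients and vanishes at $\hat Y$. This forces $\nu([0,t])\le Ce^{-1/(Ct)}$. Hence $J(\nu)<\hat J$ for a uniform or truncated exponential horizon on $[0,T]$. Section~\ref{sec:main} still applies to these laws.
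\end{remark}

\subsection{A closed form}

For a linear boundary the whole strategy can be written down. The horizon is now unbounded, so we read the definitions of Section~\ref{sec:form} on $[0,\infty)$ and argue directly. For $a,c>0$, let $\nu$ be the law of the first zero $\hat Y$ of $D_t=W_t+a-ct$. This is the inverse Gaussian law with mean $a/c$ and variance $a/c^3$.

\begin{proposition}\label{prop:ig}
Let $U(x,y)=u(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>1$, and let $\nu$ be as above. Put
\[
\varpi=\kappa+c-R,\qquad R=\sqrt{(1-1/\gamma)(\kappa+c)^2+c^2/\gamma}.
\]
Then $\kappa/(2\gamma)<\varpi<\kappa/\gamma$, the strategy $\pi=\varpi X$ is optimal, and $J(\nu)=u(x_0)e^{-(\kappa-\gamma\varpi)a}$.
\end{proposition}

\begin{proof}
The bounds follow from $c<R<\kappa+c$ and $\varpi=\frac\kappa\gamma\cdot\frac{2c+\kappa}{\kappa+c+R}$. Put
\[
\ell(t)=x_0\exp\Big\{-\varpi a+\frac{\kappa(2c+\kappa)}{2\gamma}\,t\Big\},\qquad\lambda=x_0^{-\gamma}e^{-(\kappa-\gamma\varpi)a}.
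\]
Substitution shows that the stated strategy satisfies
\[
X_t=\ell(t)e^{\varpi D_t},\qquad\lambda\rho_t=\ell(t)^{-\gamma}e^{-\kappa D_t}.
\]
Under the measure with density process $\rho X/x_0$, the drift of $D$ is $-R<0$. So $\hat Y$ is finite under this measure, and $\E[\rho_{\hat Y}X_{\hat Y}]=x_0$. Equivalently, $\int\ell^{1-\gamma}\,\dd\nu=\lambda x_0$. Since $u'(X_{\hat Y})=\lambda\rho_{\hat Y}$, the strategy is optimal against $\hat Y$. Therefore
\[
J(\nu)\le\int u(\ell)\,\dd\nu=\frac{\lambda x_0}{1-\gamma}.
\]

Let $q=1-\kappa/\varpi$, so that $q<1-\gamma<0$. For each real $s$, the quotient $(e^{qs}-1)/q$ is nondecreasing in $q$. With $s=\varpi D_t$ this gives
\[
u(X_t)\ge u(\ell(t))+\frac{\lambda\rho_tX_t-\ell(t)^{1-\gamma}}{q}.
\]
At any $Y\in\mc T(\nu)$, the numerator has mean at most $\lambda x_0-\int\ell^{1-\gamma}\,\dd\nu=0$. As $q<0$, we obtain $\E[u(X_Y)]\ge\int u(\ell)\,\dd\nu$.
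\end{proof}

With an independent horizon this investor would follow Merton's rule. Under unknown dependence she reduces the proportion by a factor that depends on $\nu$ only through $c^2$, the ratio of its mean to its variance. For $\kappa=0.4$, $\gamma=3$ and a horizon whose mean and standard deviation are both ten years, the factor is about $0.78$.

\section{\bf Conclusion}\label{sec:concl}

In the Black--Scholes model with a bounded horizon and under Assumption~\ref{asp:U}, stop-loss rules play the role for a randomly timed claim that comonotonicity plays for a terminal claim. They are worst cases at the optimum, for all laws, exactly when \eqref{SL} holds. The robust problem then reduces to a maximization, and the optimal wealth before the worst-case settlement is described by two deterministic curves. Convex ambiguity about the marginal law preserves this structure.

Some questions remain open. We have no closed form for the floor when the criterion of Theorem~\ref{thm:ifp} fails, as it does in Remark~\ref{rem:fail}. The proof of Lemma~\ref{lem:cross} uses the fact that the Merton operator acts linearly on inverse marginal utilities, so incomplete markets and random coefficients need a new argument. Claims that anticipate future prices are also outside our model.

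\appendix

\section{Compactness of admissible claims}\label{app:compact}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Consider the laws of pairs $(W,Y)$ on $C[0,T]\times\mc Y$ whose first marginal is Wiener measure and which satisfy
\begin{equation}\label{eq:causal}
\E\big[g(Y)\big(G-\E[G\mid\mc F_{\tau(y)}]\big)\big]=0
\end{equation}
for all $y$, all bounded measurable functionals $G$ of $W$, and all continuous $g$ vanishing on $[y,T]$.

Admissible claims satisfy \eqref{eq:causal}. Conversely, \eqref{eq:causal} makes $\mP(Y<y\mid W)$ measurable with respect to $\mc F_{\tau(y)}$. By continuity of $\tau$ and right-continuity of the filtration, the same holds for $F_y=\mP(Y\le y\mid W)$. Then $\inf\{y:F_y\ge\Xi\}$ is an admissible claim with the given joint law.

These laws form a tight convex set. The first marginal is fixed. By Lusin's theorem, weak convergence of $(W,Y_j)$ therefore implies weak convergence of $(\Phi(W),Y_j)$ for every measurable map $\Phi$ into a Polish space. So \eqref{eq:causal} passes to the limit. Taking $\Phi(W)=X$ proves the first assertion.

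For $X\in\mc A_1$, the bound \eqref{eq:growth} gives uniform integrability. Hence $\E[U(X(Y),Y)]$ is a continuous affine function on this compact convex set of laws. Its minimum over the laws with second marginal $\nu$ is finite, convex and lower semicontinuous in $\nu$.
\end{proof}

\section{Choice of the grid}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $B^*=\sup_y|B(y)|$, and take $K>0$ so large that $f\ge-K$ on $S$. Since $f(Y)\ge-B^*$, Lusin's theorem gives a compact set $L\subset\{f\ge-K\}$ on which $f\wedge K$ is continuous, with
\[
\mP(Y\notin L)\le\mP(B^*>K)+K^{-2}.
\]
Take a partition $0=a_0<\dots<a_m=\bar y$ that contains $S$. Let the grid consist of $S$, of $\bar y$, of $0$ if $0\in L$, and of the maxima of the nonempty sets $L\cap[a_i,a_{i+1}]$. Then $f\ge-K$ on the grid. Each point of $L$ is rounded up to a point of $L$ in the same cell.

Let the mesh of the partition tend to zero. On $\{Y\in L\}$ we have $\sigma\to Y$ within $L$, and so
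\[
(B(\sigma)-f(\sigma))^+\le(B(\sigma)-f(\sigma)\wedge K)^+\longrightarrow(B(Y)-f(Y)\wedge K)^+\le(B^*-K)^+ .
\]
The left-hand side is always at most $B^*+K$. Hence
\[
\limsup\E\big[(B(\sigma)-f(\sigma))^+\big]\le\E[(B^*-K)^+]+\E[B^*+K;\,Y\notin L],
\]
and $\limsup\E[\sigma-Y]\le T\,\mP(Y\notin L)$. Since $B^*$ is integrable, both bounds tend to zero as $K\to\infty$. Choose first $K$ and then the partition.
\end{proof}

\end{document}
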